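# The Price of Permutation Invariance in Smooth Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks aggregate sets of feature vectors with layers that are permutation-invariant by construction, such as sum pooling, attention and the CP layer. We ask whether such architectures can efficiently compute every invariant polynomial that is efficiently computable at all. For scalar features, a theorem of Bläser and Jindal says that they can. We show that this fails for exact computation with smooth activations when the feature dimension grows with the set size $k$.

Pairwise networks of any depth need exponential width for one third-order polynomial. Networks with a bounded number of pooling rounds, of any order, need $2^{k^{\Omega(1)}}$ operations for a polynomial that a deep pairwise network computes cheaply. For arbitrary symmetric circuits, we prove a polynomial gap from unconstrained circuits at any depth and a superpolynomial gap at bounded depth. The latter gap persists at any depth unless the clique polynomial is fixed-parameter tractable. Smoothness is essential: one CP layer, followed by a decoder with a single division, simulates any arithmetic circuit for an invariant polynomial on almost all inputs, with size polynomial in the circuit size and degree.

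## 1 Introduction

A graph neural network (GNN) repeatedly turns a set of feature vectors into a single vector, both when it aggregates a neighborhood and when it reads out a graph. The result must not depend on the order of the set. This is usually enforced by building the network from symmetric operations such as sums [1], attention [2], or sums over tuples [3, 4].

Hua, Rabusseau and Tang [5] asked for an aggregator that captures high-order interactions among nodes at low cost. They introduced the CP layer, a product pooling derived from the symmetric CP decomposition. Their expressivity theorem concerns invariant multilinear polynomials and puts no bound on the rank. Universality theorems in general leave the question of cost open:

> If a permutation-invariant polynomial is cheap to compute, is it cheap to compute with an architecture that is invariant by construction?

For scalar features the answer is yes. A symmetric polynomial with a small circuit and small degree is a small circuit in the elementary symmetric polynomials [6], and one CP layer computes those. The same holds at constant depth [7].

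For vector features, Zweig and Bruna [8] proved an exponential lower bound for one round of sum pooling with analytic activations. Their target is easy for one round of pairwise pooling. This leaves open whether more rounds, a higher order, or some other symmetric design is always enough.

In this paper we prove lower bounds against each of these options. We place the inputs in small clusters with a cyclic symmetry and use the symmetry to restrict the Taylor expansion of every hidden unit.

**Summary of Contributions** The lower bounds below are for exact computation, smooth activations and growing feature dimension.

- *Depth does not replace order.* Pairwise networks of any depth need width $2^{\Omega(k)}$ to compute the trace of the cube of a polynomial attention matrix (Theorem 1).
- *Order does not replace depth.* With boundedly many pooling rounds, networks of any order need $2^{k^{\Omega(1)}}$ operations for a polynomial that is easy for deep pairwise networks (Theorem 2).
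- *Symmetry itself has a cost.* One invariant polynomial has circuits of size $O(k^{2.81})$ but needs symmetric circuits of size $\Omega(k^3)$ (Theorem 3). Another has circuits of polynomial size and constant depth, but no symmetric ones. Under a standard hardness assumption it has no symmetric circuits of polynomial size at any depth (Theorem 4).
- *Ties are the obstruction.* A CP layer and one division give an efficient simulation of any arithmetic circuit for an invariant polynomial of polynomial degree, wherever the first features of the nodes are distinct (Theorem 5).

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$. The input consists of $\mathbf x_1,\dots,\mathbf x_k\in\mathbb R^F$, and $\mathbf x[c]$ is the $c$-th coordinate of $\mathbf x$. A function is *invariant* if permuting the $\mathbf x_i$ leaves it unchanged. The pairing $\langle\mathbf u,\mathbf v\rangle=\sum_c\mathbf u[c]\mathbf v[c]$ is bilinear, also over $\mathbb C$. Logarithms in size bounds are to base two.

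A map inside a network is *smooth* if it is $C^\infty$ on an open set containing the arguments it receives. Tanh, GELU and softmax are smooth. ReLU and max pooling are not covered.

### 2.2 Pooling Networks

**Definition 1 (Pooling network).** A pooling network is a finite list of scalar *channels*. A channel $c$ has an arity $a\ge0$, and its value at $\mathbf i\in[k]^a$ is a sum of *messages*,

$$h_c(\mathbf i)=\sum_{j=1}^k\phi_c(\mathbf x_{i_1},\dots,\mathbf x_{i_a},\mathbf x_j,\mathbf h).$$

Here $\mathbf h$ lists the values of a chosen set of earlier channels at all tuples formed from $i_1,\dots,i_a,j$. The *local map* $\phi_c$ is any smooth function, and it may depend on which of these indices are equal. The output is a smooth local map of the channels of arity zero.

The *width* $w$ is the total number of channels. The *order* $s$ is one plus the largest arity. The *depth* is the length of the longest chain of channels in which each reads the previous one.

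### 2.3 Symmetric Circuits

A *circuit* is a directed acyclic graph with one input gate for each coordinate $\mathbf x_i[c]$. Its other gates are constants, weighted sums, products, and smooth activations of one variable. Sums and products have unbounded fan-in. The *size* counts gates and wires. A circuit without activations is *arithmetic*.

**Definition 2 (Symmetric circuit, cf. [9]).** A circuit is symmetric if every permutation of the nodes $[k]$ extends to an automorphism of the circuit that preserves gate types and weights and fixes the output.

Only nodes are permuted. Feature coordinates may be treated in any way.

## 3 Meaning of Order and Width

Order counts how many nodes a single message sees. It differs from polynomial degree, which is the sense of "high-order" in [5]. A CP layer of rank $R$ with linear activations computes

$$\mathbf M\left(\mathbf W^\top\begin{bmatrix}\mathbf x_1\\1\end{bmatrix}\odot\dots\odot\mathbf W^\top\begin{bmatrix}\mathbf x_k\\1\end{bmatrix}\right),\qquad \mathbf W\in\mathbb R^{(F+1)\times R},$$

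where $\odot$ is the entrywise product. It has degree up to $k$. By Newton's identities, a product of $k$ numbers is a polynomial in $k$ power sums, so the layer has order one and width $kR$.

Stacks of global CP layers with smooth activations, in which each pooled result is returned to the nodes, also have order one. Transformers without positional encodings and message passing on the complete graph have order two. Pooling over $s$-tuples has order $s$.

Width counts only pooled numbers, so lower bounds on width hold with unlimited encoders and decoders. Symmetric circuits charge for all computation, but they assume no particular architecture.

## 4 The Cost of Invariant Pooling

### 4.1 Motivation and Method

Lower bounds for GNNs usually exhibit two inputs that the architecture cannot tell apart. This cannot work here, because polynomially many pooled features separate all multisets. The obstruction must lie in the way the output depends on the input.

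Let $\zeta=e^{2\pi\mathrm i/d}$, and give $d$ nodes the features $\zeta\mathbf y,\zeta^2\mathbf y,\dots,\zeta^d\mathbf y$. We call these nodes a *cycle*. Complex values are allowed because we substitute them into Taylor series. Replacing $\mathbf y$ by $\zeta\mathbf y$ only permutes the cycle. Hence a hidden unit that refers to none of its nodes has no terms of degree $1,\dots,d-1$ in $\mathbf y$.

To such a unit, the cycle looks like the single vector $\mathbf y^{\otimes d}$, whose dimension can be exponentially large. Each message refers to only a few cycles. A target that couples many cycles therefore forces a strong factorization of a large tensor. We rule out these factorizations with slice rank and with lower bounds for iterated matrix multiplication.

### 4.2 Theoretical Analysis

Split each feature vector into two halves, $\mathbf x_i=(\mathbf p_i,\mathbf q_i)$. For an integer $r\ge1$, define the polynomial attention matrix

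$$\mathbf K_{ij}=\langle\mathbf q_i,\mathbf p_j\rangle^r .$$

A network of order three computes $\operatorname{tr}\mathbf K^3$ with three channels:

$$h_1(i,l)=\sum_j\mathbf K_{ij}\mathbf K_{jl},\qquad h_2(i)=\sum_jh_1(i,j)\mathbf K_{ji},\qquad h_3=\sum_jh_2(j).$$

**Theorem 1.** *Let $k\ge6r$ and $F=6(r+1)$. A pooling network of order at most two and any depth that computes $\operatorname{tr}\mathbf K^3$ has width $w\ge 2^r/(2k^3)$.*

*Moreover, there is an explicit Gaussian distribution on complex inputs with the following property. Every network of order at most two and width $w$ whose local maps are entire has relative mean squared error at least $1-2wk^32^{-r}$ for this target.*

Taking $k=6r$ gives width $2^{\Omega(k)}$. The next theorem shows that raising the order cannot make up for a lack of depth either. Let $\boldsymbol\alpha_i$ be the $r$-th power of the first coordinate of $\mathbf p_i$, and let $\boldsymbol\beta_i$ be the $r$-th power of the last coordinate of $\mathbf q_i$. The polynomial $\boldsymbol\alpha^\top\mathbf K^{m-1}\boldsymbol\beta$ has a network of order two with width and depth $m$, using one channel per matrix-vector product and one for the final sum.

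**Theorem 2.** *For every $\Delta$ there is $\gamma\in(0,1)$ such that the following holds for all large $m$. Let $r=m^2$, $k=2m^3$ and $F=2(m+1)(r+1)$. A pooling network of depth at most $\Delta$ that computes $\boldsymbol\alpha^\top\mathbf K^{m-1}\boldsymbol\beta$ has order greater than $m^\gamma$ or width at least $2^m$. In either case it evaluates at least $2^{m^\gamma}$ messages.*

Each of these targets is easy for some other invariant architecture. We now compare all symmetric circuits with unconstrained ones. First, symmetry excludes fast matrix multiplication.

**Theorem 3.** *Let $r=\lceil4\log k\rceil$ and $F=6(r+1)$. The polynomial $\operatorname{tr}\mathbf K^3$ has arithmetic circuits of size $O(k^{\log 7})$. For large $k$, every symmetric circuit computing it, of any depth, has size at least $\binom k3$.*

A superpolynomial gap needs a target whose efficient computation makes more substantial use of an ordering of the nodes. We use a product of two antisymmetric polynomials. For $n\times n$ matrices of variables $\mathbf Y_{vv'}$, let

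$$\operatorname{Clique}_{h,n}=\sum_{c_1,\dots,c_h\in[n]}\ \prod_{1\le v<v'\le h}\mathbf Y_{vv'}[c_v,c_{v'}].$$

**Theorem 4.** *There are explicit invariant polynomials $g_k$ in $k$ vectors of dimension $2k+1$, of degree $O(k^2)$, with the following properties.*

1. *They have arithmetic circuits of polynomial size and constant depth.*
2. *For every $\Delta$ there is $c>0$ such that, for large $k$, every symmetric circuit of depth at most $\Delta$ computing $g_k$ has size at least $k^{(\log k)^c}$.*
3. *If they have symmetric circuits of polynomial size and any depth, then there is a single constant $C$ such that, for every fixed $h$, $\operatorname{Clique}_{h,n}$ has arithmetic circuits of size $O(n^C)$.*

The conclusion of part 3 is an algebraic analogue of $\mathrm{FPT}=\mathrm W[1]$ and is believed to be false [10]. Thus the constant-depth theorem of [7] does not extend to vector features. Under this assumption, neither does the theorem of [6].

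All four lower bounds are proved at inputs where nodes coincide. Away from ties, the CP layer is as efficient as possible, up to polynomial factors.

**Theorem 5.** *Let $f$ be an invariant polynomial of degree $D\geq 1$ with an arithmetic circuit of size $L$. There are a CP layer $\Psi$ of rank $(k+1)^2F$ with linear activations, and arithmetic circuits $G,G_0$ of size $\operatorname{poly}(L,D,k,F)$, such that*

$$f(\mathbf x)=\frac{G(\Psi(\mathbf x))}{G_0(\Psi(\mathbf x))}$$

*whenever $\mathbf x_1[1],\dots,\mathbf x_k[1]$ are distinct. The layer $\Psi$ does not depend on $f$.*

In particular, division cannot be eliminated from invariant architectures as it can from ordinary arithmetic circuits [11]. With one division, $\operatorname{tr}\mathbf K^3$ needs a single round of pooling of order one and polynomial width. Without it, order two and unlimited depth still require exponential width.

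## 5 Related Work and Discussion

**Separations for Set Networks** The closest earlier result is that of Zweig and Bruna [8], who separate one round of sum pooling from one round of pairwise pooling. The second part of Theorem 1 follows their use of analytic activations and complex inputs. It applies one order higher and at every depth. Sanford, Hsu and Telgarsky [12] conjectured that multilayer transformers cannot efficiently detect certain triples. Theorem 1 is an algebraic counterpart. It does not settle their conjecture, which concerns discrete inputs.

**Approximation and Canonicalization** Siegel et al. [13] obtain approximation rates for invariant architectures on Hölder classes. Our question instead compares the two costs of one fixed function. Dym, Lawrence and Siegel [14] show that sets of vectors cannot be ordered continuously, another obstruction to removing symmetry by sorting.

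**Symmetric Circuits** Dawar and Wilsenach [9] and Dawar, Pago and Seppelt [15] prove lower bounds for circuits in which both indices of an input matrix are permuted. Their arguments use counting width and indistinguishable inputs. We use the same group-theoretic notion of support, but only rows are permuted, so indistinguishable inputs are not available.

**Algebraic Tools** Theorems 2 and 4 rely on the lower bound of Limaye, Srinivasan and Tavenas [16]. Theorem 1 uses a quantitative form of the fact that matrix multiplication has full slice rank [17]. In constructing $g_k$, we use a determinant to cancel repeated choices, as in extensor coding [18]. Theorem 5 combines the classical rational parametrization of a finite point set [19] with the argument of [6].

## 6 Conclusion and Future Work

For exact computation with smooth activations, invariance by construction has a computational cost, and pooling order and pooling depth cannot replace each other.

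We have not proved an unconditional superpolynomial gap at unrestricted depth, nor an analogue of Theorem 1 for networks of order three or more. Our examples need growing feature dimension, so the case of a fixed $F\ge2$ remains open. The lower bounds do not cover ReLU networks or approximation on real inputs, and Theorem 5 shows that some hypothesis at ties is necessary.

## Appendix A: Common Tools

We use two published results.

**Fact A** ([20, Theorem 5.2B]). If $k>8$, $1\le s\le k/4$, and $H\le S_k$ has index less than $\binom ks$, then there is a set $X\subset[k]$ with $|X|<s$ such that $H$ contains every even permutation fixing $X$ pointwise.

For a gate $g$ of a symmetric circuit of size $L$, consider the permutations that have an extension fixing $g$. They form a subgroup of index at most $L$. If $L<\binom ks$, Fact A gives a set $X_g$ of fewer than $s$ nodes, which we call a *support* of $g$.

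**Fact B** ([16]). For every $\Delta$ there is $\gamma_0\in(0,1)$ with the following property. If $m$ is large enough and $m\le(\log n)/100$, then every arithmetic circuit over $\mathbb C$ of depth at most $\Delta$ computing one entry of a product of $m$ variable $n\times n$ matrices has size at least $n^{m^{\gamma_0}}$.

**Cyclic inputs.** Choose $m$ disjoint cycles of $d\ge2$ nodes each. Cycle $v$ has a real center $\mathbf c_v$ and a vector $\mathbf y_v$ of $b$ variables, placed in specified feature coordinates. Its $j$-th node gets the features $\mathbf c_v+\zeta^j\mathbf y_v$. All other nodes get fixed real features.

Let $\mathcal R$ be $\mathbb C[\mathbf y_1,\dots,\mathbf y_m]$ modulo all monomials of degree greater than $d$ in some $\mathbf y_v$. A product of more than $md$ elements with zero constant term vanishes. We can therefore apply a smooth map to elements of $\mathcal R$ by Taylor expansion at their constant terms. This respects composition, and it commutes with algebra homomorphisms that preserve constant terms. A network or circuit that computes a polynomial on real inputs therefore also computes it over $\mathcal R$.

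Let $\theta_v$ be the automorphism $\mathbf y_v\mapsto\zeta\mathbf y_v$. On the input it acts as the rotation of cycle $v$. An element fixed by $\theta_v$ has only terms of degree $0$ or $d$ in $\mathbf y_v$.

**Product gates.** Suppose the children of a product gate have values $c_j+z_j$, with $c_j$ constant and $z_j$ nilpotent. Let $q$ be the number of $j$ with $c_j=0$, and put

$$\Lambda=\sum_{c_j\ne0}\ln(1+z_j/c_j),\qquad \Pi_a=\sum_{c_j=0}z_j^a\quad(1\le a\le md).\tag{1}$$

The product is zero if $q>md$. Otherwise it equals

$$\Big(\prod_{c_j\ne0}c_j\Big)\exp(\Lambda)\,N_q(\Pi_1,\dots,\Pi_q),\tag{2}$$

where $N_q$ is given by Newton's identities. It has degree at most $q$ and at most $2^q$ terms. Permuting the children leaves the sums (1) unchanged.

**Linearizing a cycle.** For each $v$, choose a map $\lambda_v$ sending each monomial of degree $d$ in $\mathbf y_v$ to a scalar multiple of a new variable. Call these variables $\mathbf Z$.

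Let $\mathcal A_v$ be the graded commutative $\mathbb C[\mathbf Z]$-algebra whose basis consists of the monomials of degree less than $d$ and one symbol $\epsilon_v$ of degree $d$. Monomials multiply as usual, except that a resulting monomial $\mu$ of degree $d$ is replaced by $\lambda_v(\mu)\epsilon_v$. Products of degree greater than $d$ vanish.

Put $\mathcal A=\bigotimes_v\mathcal A_v$. There is a natural homomorphism $\mathcal R\to\mathcal A$ that commutes with every $\theta_v$. The coordinate of $\epsilon_1\cdots\epsilon_m$ in the image of $\Phi$ is $\lambda_1\otimes\dots\otimes\lambda_m$ applied to the component of $\Phi$ of degree $(d,\dots,d)$.

For $E\subseteq[m]$, let $\mathcal A_E$ be the subalgebra spanned by the basis elements whose factor at every $v\notin E$ is $1$ or $\epsilon_v$. It consists of the elements fixed by all $\theta_v$ with $v\notin E$.

**Lemma 1.** *Let $|E|\le s$. The coordinates of a product of $t$ elements of $\mathcal A_E$ can be computed from $\mathbf Z$ and the coordinates of the factors by an arithmetic circuit of depth two. It has at most*

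$$(t+1)^m\left(\binom{tb+d}{d}+t\right)^{s}$$

*product gates, each of fan-in at most $t+s$.*

*Proof.* Expand the product and count the $t$-tuples of basis elements with nonzero product. At $v\notin E$, at most one factor carries $\epsilon_v$, which gives $t+1$ choices. At $v\in E$, either one factor carries $\epsilon_v$ and the others carry $1$, or the factors carry monomials of total degree at most $d$. Each tuple contributes a scalar times $t$ coordinates and at most $s$ variables. ∎

## Appendix B: Proof of Theorem 1

Take $m=3$ and $d=2r$. All centers and all nodes outside the cycles are zero. Split both halves of the feature space into three blocks of size $r+1$, indexed modulo three. Write $\mathbf y_v=(\mathbf p_v,\mathbf q_v)$, with $\mathbf p_v$ placed in block $v-1$ and $\mathbf q_v$ in block $v$. On this input, $\mathbf K_{ij}$ vanishes unless $j$ lies in the cycle after that of $i$. Since $\zeta^{2r}=1$,

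$$\operatorname{tr}\mathbf K^3=T:=3d^3\,\langle\mathbf q_1,\mathbf p_2\rangle^r\langle\mathbf q_2,\mathbf p_3\rangle^r\langle\mathbf q_3,\mathbf p_1\rangle^r .$$

The distribution in the theorem takes the $\mathbf y_v$ to be independent standard complex Gaussians. We write $\|\cdot\|$ for its $L^2$ norm.

Call an element of $\mathcal R$ a *link* if it is homogeneous of degree $d$ in one $\mathbf y_u$ and does not involve some other $\mathbf y_{u'}$. Call it *pairwise* if none of its monomials involves all three $\mathbf y_v$. Write $S|_E$ for $S$ with $\mathbf y_u$ set to zero for all $u\notin E$.

**Lemma 2.** *If $S$ is pairwise and fixed by $\theta_u$ for all $u\notin E$, then $S-S|_E$ is a sum of at most six links.*

*Proof.* Each monomial of $S-S|_E$ has degree $d$ in some $\mathbf y_u$ with $u\notin E$, and it misses some $\mathbf y_{u'}$. Assign one such pair $(u,u')$ to each monomial and group the monomials accordingly. ∎

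**Lemma 3.** *Suppose $\Phi\in\mathcal R$ is congruent to a constant modulo an ideal generated by $W$ links. Then its component $\Phi_*$ of degree $(d,d,d)$ satisfies*

$$\|\Phi_*-T\|^2\ge\big(1-W(2r+1)^22^{-r}\big)\|T\|^2 .$$

*Proof.* Let $\mathcal H_e$ be the space of forms of degree $e$ in $2r+2$ variables, and let $n=\binom{2r}r\ge4^r/(2r+1)$. For $e\le r$,

$$\dim\mathcal H_e\le\binom{3r+1}{r}\le2^rn .$$

Consider a generator $G$ with indices $u,u'$, and let $v$ be the third index. The component of degree $(d,d,d)$ of a multiple $GH$ has the form $\sum_{e=0}^dG_eH_e$, where

$$G_e\in\mathcal H_d(\mathbf y_u)\otimes\mathcal H_e(\mathbf y_v),\qquad H_e\in\mathcal H_{d-e}(\mathbf y_v)\otimes\mathcal H_d(\mathbf y_{u'}).$$

If $e\le r$, expand $G_e$ in the monomials of $\mathbf y_v$ and put its coefficients into a subspace $U_u\subseteq\mathcal H_d(\mathbf y_u)$. If $e>r$, do the same with $H_e$ and $U_{u'}$. After all generators have been treated,

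$$\sum_v\dim U_v\le W(2r+1)2^rn .$$

Let $P_v$ be the orthogonal projection onto $U_v$ in the $v$-th tensor factor. By construction, $Q=\prod_v(1-P_v)$ annihilates $\Phi_*$.

The monomials $e_{\alpha\beta}=\mathbf p^\alpha\mathbf q^\beta/\sqrt{\alpha!\beta!}$ with $|\alpha|=|\beta|=r$ are orthonormal. By the multinomial theorem, $T$ is a multiple of $\sum_{\alpha,\beta,\delta}e_{\alpha\beta}\otimes e_{\beta\delta}\otimes e_{\delta\alpha}$. Each of its three matricizations has $n^2$ equal nonzero singular values. Hence $\|P_vT\|^2\le\|T\|^2\dim U_v/n^2$. The $P_v$ commute, so

$$\|\Phi_*-T\|^2\ge\|QT\|^2\ge\|T\|^2-\sum_v\|P_vT\|^2\ge\Big(1-\frac{W(2r+1)2^r}{n}\Big)\|T\|^2 .$$

The lower bound on $n$ gives the claim. ∎

We can now prove Theorem 1.

*Proof.* Every channel has arity zero or one. For a tuple $\mathbf i$, let $E(\mathbf i)$ be the set of cycles it meets, so $|E(\mathbf i)|\le1$.

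Define reduced channel values recursively. Let $S_c(\mathbf i)$ be the sum in Definition 1, computed from the reduced values of earlier channels, and put $\bar h_c(\mathbf i)=S_c(\mathbf i)|_{E(\mathbf i)}$. By induction, applying $\theta_u$ to $S_c(\mathbf i)$ or to $\bar h_c(\mathbf i)$ has the same effect as applying the rotation of cycle $u$ to $\mathbf i$.

Each message in $S_c(\mathbf i)$ involves at most two cycles. So $S_c(\mathbf i)$ is pairwise, and it is fixed by $\theta_u$ for $u\notin E(\mathbf i)$. Lemma 2 writes $S_c(\mathbf i)-\bar h_c(\mathbf i)$ as a sum of at most six links. Let $J$ be the ideal generated by all these links. There are at most $6wk$ of them.

By induction on the channels, $h_c(\mathbf i)\equiv S_c(\mathbf i)\equiv\bar h_c(\mathbf i)$ modulo $J$. Reduced channels of arity zero are constant, so the output $\Phi$ is congruent to a constant. Since $2r+1\le k/2$, Lemma 3 gives

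$$\|\Phi_*-T\|^2\ge(1-2wk^32^{-r})\|T\|^2 .$$

Exact computation forces $\Phi_*=T$, which proves the width bound.

If the local maps are entire, the output is an entire function $\Phi$ of the $\mathbf y_v$. Taking the component of degree $(d,d,d)$ is an average over phase rotations with weights of modulus one. It does not increase the Gaussian norm, so $\|\Phi-T\|\ge\|\Phi_*-T\|$. ∎

## Appendix C: Proof of Theorem 2

*Proof.* Use $m$ cycles of length $d=2r$, all centered at zero. They contain all $k$ nodes. Split both halves of the feature space into blocks $0,\dots,m$ of size $r+1$. Place $\mathbf p_v$ in block $v-1$ and $\mathbf q_v$ in block $v$, so $b=2r+2$. The target becomes

$$d^m\,\mathbf p_1[1]^r\prod_{v<m}\langle\mathbf q_v,\mathbf p_{v+1}\rangle^r\ \mathbf q_m[r+1]^r .$$

Let $\mathbf Z_v$ be an $n\times n$ matrix of variables indexed by the monomials of degree $r$ in $r+1$ variables, where $n=\binom{2r}r\ge2^r$. Set $\lambda_v(\mathbf p^\alpha\mathbf q^\beta)=(\beta!/r!)\,\mathbf Z_v[\alpha,\beta]$ when $|\alpha|=|\beta|=r$, and set $\lambda_v=0$ on other monomials. Over $\mathcal A$, the coordinate of $\epsilon_1\cdots\epsilon_m$ in the output is then $d^m$ times one entry of $\mathbf Z_1\cdots\mathbf Z_m$.

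Suppose the network has order $s\le m$ and width $w$. We compute all its coordinates by an arithmetic circuit in $\mathbf Z$.

By symmetry, $h_c(\mathbf i)\in\mathcal A_{E(\mathbf i)}$, where $E(\mathbf i)$ is the set of cycles that $\mathbf i$ meets. All arguments of one message therefore lie in a single $\mathcal A_E$ with $|E|\le s$. At most $ws^s$ of them are channel values.

Write these values as $\mathbf h=\mathbf h^0+\mathbf h^+$, where $\mathbf h^0$ collects the basis elements with no factor $\epsilon_v$. The coordinates of $\mathbf h^0$ are constants. The entries of $\mathbf h^+$ lie in the ideal $(\epsilon_1,\dots,\epsilon_m)$, whose $(m+1)$-st power is zero. Hence

$$\phi(\mathbf x,\mathbf h)=\sum_{|\nu|\le m}\frac{\partial_{\mathbf h}^\nu\phi(\mathbf x,\mathbf h^0)}{\nu!}\,(\mathbf h^+)^\nu .\tag{3}$$

There are at most $(ws^s+1)^m$ terms in (3).

Each coefficient in (3) is the image of a fixed polynomial in $(\mathbf y_v)_{v\in E}$ with at most $\binom{b+d}{d}^s=2^{O(rs)}$ monomials. Its coordinates have a circuit of depth two and size $2^{O(rs)}$. Each term is a product of $t\le m+1$ elements of $\mathcal A_E$. Since $\binom{tb+d}{d}\le(e(2t+1))^d$, Lemma 1 computes it with size $m^{O(rs)}$.

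Pooling adds coordinates, and we keep only those in $\mathcal A_{E(\mathbf i)}$, since the others vanish. The output map is handled by (3) with $E=\emptyset$. There are at most $wk^s$ messages. We obtain an arithmetic circuit of depth $O(\Delta+1)$ and size $w^{m+1}m^{O(rs)}$.

For large $m$, we have $m\le r/100\le(\log n)/100$. Fact B gives $\gamma_0$, depending only on $\Delta$, such that

$$(m+1)\log w+O(rs\log m)\ge rm^{\gamma_0}.$$

Put $\gamma=\gamma_0/2$. If $s\le m^\gamma$ and $m$ is large, then $\log w\ge m^{2+\gamma_0}/(2m+2)\ge m$. Finally, the network evaluates at least $\max(w,k^s)$ messages. ∎

## Appendix D: Proof of Theorem 3

*Proof.* Forming $\mathbf K$ costs $O(k^2\log k)$, and Strassen's algorithm [21] then gives the upper bound.

Suppose a symmetric circuit has size $L<\binom k3$, and use the input of Appendix B. For large $k$, at least four nodes lie outside the cycles.

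Let $\Gamma$ be the group of circuit automorphisms that rotate each cycle and permute the remaining nodes. Each $\pi\in\Gamma$ acts on the input as a product $\theta(\pi)$ of powers of $\theta_1,\theta_2,\theta_3$. For a gate $g$, let $E_g$ be the set of $u\in[3]$ for which no $\pi\in\Gamma$ fixes $g$ and has $\theta(\pi)=\theta_u$. The $\theta_u$ commute, so $E_{\pi g}=E_g$ for $\pi\in\Gamma$. For the output gate, $E_g=\emptyset$.

Fact A gives $g$ a support of at most two nodes. Suppose cycle $u$ avoids this support. Its rotation, composed with a transposition of two zero nodes outside the support, is even and fixes the support. Hence $u\notin E_g$, and so $|E_g|\le2$.

Define reduced values recursively. Let $\tilde g$ be the operation of $g$ applied to the reduced values of its children, or its actual value if it has no children. Put $\bar g=\tilde g|_{E_g}$. By induction, $\overline{\pi g}=\theta(\pi)\bar g$ for $\pi\in\Gamma$.

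Every reduced value involves at most two cycles. If $g$ is not a product gate, then $\tilde g$ is pairwise and fixed by $\theta_u$ for $u\notin E_g$. If $g$ is a product gate, the $3d+1$ sums (1) have these two properties, and $\tilde g$ is a polynomial in them by (2). In both cases, Lemma 2 gives $\tilde g\equiv\bar g$ modulo at most $6(3d+1)$ links.

By induction, the output is congruent to a constant modulo at most $6(6r+1)L$ links. Lemma 3 then yields

$$6(6r+1)(2r+1)^2L\ge2^r\ge k^4 .$$

This contradicts $L<\binom k3$ for large $k$. ∎

## Appendix E: Proof of Theorem 4

We may assume that $k$ is large. Let $h=\lfloor(\log k)^{1/3}\rfloor$ and $m=h(h-1)$, so that $m^{O(m)}=k^{o(1)}$. Identify $[m]$ with the ordered pairs $(v,v')$ of distinct elements of $[h]$. Define two $m$-linear forms on $\mathbb R^k$:

$$P(\mathbf u)=\prod_{v}\sum_{c=1}^k\prod_{v'\ne v}\mathbf u_{vv'}[c],\qquad Q(\mathbf w)=\prod_{v<v'}\langle\mathbf w_{vv'},\mathbf w_{v'v}\rangle .$$

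Write $\mathbf x_i=(t_i,\mathbf a_i,\mathbf b_i)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. Let $V=\prod_{i<j}(t_i-t_j)$ and $\sigma_{ij}=(t_i+t_j)/2$. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the points $1,\dots,m$. Put

$$\mathbf R_{e,c}=\sum_{i<j}\ell_e(\sigma_{ij})\,\ell_c(\sigma_{ij})\,\frac{\mathbf a_i-\mathbf a_j}{t_i-t_j},\qquad A=V\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,P(\mathbf R_{1,\pi(1)},\dots,\mathbf R_{m,\pi(m)}).\tag{4}$$

Define $B$ in the same way from $Q$ and the $\mathbf b_i$. The target is $g_k=AB$.

**Lemma 4.** *The function $g_k$ is an invariant polynomial of degree $O(k^2)$ with arithmetic circuits of polynomial size and constant depth. Consider the input*

$$\mathbf x_{2e-1}=(e,\mathbf u_e,\mathbf w_e),\quad \mathbf x_{2e}=(e,-\mathbf u_e,-\mathbf w_e)\quad(e\le m),\qquad \mathbf x_i=(i,0,0)\quad(i>2m).\tag{5}$$

*On it, $g_k=\kappa P(\mathbf u)Q(\mathbf w)$ for a constant $\kappa\ne0$.*

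*Proof.* By multilinearity, $A$ is the sum, over all choices of pairs $i_e<j_e$ for $e\in[m]$, of

$$\frac{V}{\prod_e(t_{i_e}-t_{j_e})}\ \prod_e\ell_e(\sigma_{i_ej_e})\ \det\big[\ell_c(\sigma_{i_ej_e})\big]_{e,c}\ P\big((\mathbf a_{i_e}-\mathbf a_{j_e})_e\big).$$

If a pair repeats, the determinant vanishes. Otherwise the denominator divides $V$. So $A$ is a polynomial of degree at most $D=2k^2$. The $\mathbf R_{e,c}$ are invariant and $V$ is antisymmetric. Thus $A$ and $B$ are antisymmetric, and $AB$ is invariant.

At (5), the first factor of a term with distinct pairs vanishes unless the chosen pairs are exactly the pairs $\{2e-1,2e\}$, in some order. The second factor forces the natural order, and the determinant is then one. Hence $A$ is a nonzero multiple of $P(\mathbf u)$. The same argument applies to $B$.

To remove the divisions from (4), we follow [11] and substitute $t_i(z)=i+z(t_i-i)$. Then

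$$t_i(z)-t_j(z)=(i-j)(1-z\delta_{ij}),\qquad \delta_{ij}=1-\frac{t_i-t_j}{i-j}.$$

Replace the inverse of this expression by $(i-j)^{-1}\sum_{a=0}^D(z\delta_{ij})^a$. Now (4) is a polynomial $\tilde A(z)$ of degree $k^{O(1)}$ in $z$. Because $m!=k^{o(1)}$, it has a circuit of constant depth and polynomial size. It agrees with $A(t(z),\mathbf a)$ modulo $z^{D+1}$.

Therefore $A(t,\mathbf a)$ is the sum of the coefficients of $z^0,\dots,z^D$ in $\tilde A$. By interpolation, this is a fixed linear combination of polynomially many values of $\tilde A$. The same holds for $B$. ∎

**Lemma 5.** *Let $2\le s\le m/2$. If $g_k$ has a symmetric circuit of depth $\Delta$ and size $L<\binom ks$, then $\operatorname{Clique}_{h,k}$ has an arithmetic circuit of depth $O(\Delta+1)$ and size $k^{O(s)}$. The implied constants are absolute.*

*Proof.* Input (5) consists of $m$ cycles of length two, with $\mathbf y_e=(\mathbf u_e,\mathbf w_e)$. Set $\lambda_e(\mathbf u_e[c]\mathbf w_e[c'])=\mathbf Z_e[c,c']$, and set $\lambda_e=0$ on other quadratic monomials. Evaluate the circuit over $\mathcal A$. The coordinate of $\epsilon_1\cdots\epsilon_m$ in its output is

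$$\kappa\sum_{\mathbf c,\mathbf c'\in[k]^m}P_{\mathbf c}\,Q_{\mathbf c'}\prod_e\mathbf Z_e[c_e,c'_e],$$

where $P_{\mathbf c}$ and $Q_{\mathbf c'}$ are the coefficients of $P$ and $Q$. Substituting $\mathbf Z_{vv'}=\mathbf Y_{vv'}$ and $\mathbf Z_{v'v}=\mathbf I$ for $v<v'$ gives $\kappa\operatorname{Clique}_{h,k}$. It remains to compute this coordinate cheaply.

Let $E_g$ be the set of cycles that meet a support of the gate $g$, so $|E_g|<s$. For distinct $e,e'\notin E_g$, swapping within both cycles is an even permutation fixing the support. It extends to an automorphism that fixes $g$ and permutes its children. Hence $\theta_e\theta_{e'}$ fixes the value of $g$. If $g$ is a product gate, it also fixes the sums (1).

We use the following observation. Suppose $z$ is a sum of elements of subalgebras $\mathcal A_E$ with $|E|<s$, and $z$ is fixed by all these maps $\theta_e\theta_{e'}$. Then $z\in\mathcal A_{E_g}$. To see this, take a basis element occurring in $z$, and let $I$ be the set of cycles where its factor has degree one. Then $|I|<s$. If some $e$ lies in $I\setminus E_g$, choose $e'\notin I\cup E_g$, which is possible because $m\ge2s$. The map $\theta_e\theta_{e'}$ negates this basis element, a contradiction.

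It follows by induction that the value of every gate $g$ lies in $\mathcal A_{E_g}$. For a product gate, apply the observation to the sums (1) and then use (2). For any other gate, apply it to the value itself.

We now simulate the circuit in coordinates. Sum gates act linearly. Activations, logarithms and exponentials are polynomials of degree at most $2m$ in the nilpotent part of their argument, with constant coefficients. By (2), each gate and each wire requires $2^{O(m)}$ products of at most $2m$ elements, arranged in a bounded number of stages. Each product takes place in one $\mathcal A_E$ with $|E|<s$. Lemma 1, with $d=2$ and $b=2k$, gives depth $O(\Delta+1)$ and size

$$L\,m^{O(m)}(mk)^{O(s)}=k^{O(s)} .\qquad∎$$

We can now prove Theorem 4.

*Proof.* Part 1 is contained in Lemma 4.

For part 2, set $\mathbf Y_{vv'}$ to the all-ones matrix whenever $v'>v+1$. Keep only the first row of $\mathbf Y_{12}$ and the first column of $\mathbf Y_{h-1,h}$. Then $\operatorname{Clique}_{h,k}$ becomes one entry of a product of $h-1$ matrices. By Fact B, its circuits of depth $O(\Delta+1)$ have size at least $k^{(h-1)^{\gamma_0}}$.

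Take $s=\lceil h^{\gamma_0/2}\rceil$. For large $k$, Lemma 5 excludes $L<\binom ks$. Thus $L\ge\binom ks\ge k^{s/2}\ge k^{(\log k)^c}$ with $c=\gamma_0/7$.

For part 3, polynomial size means $L<\binom ks$ for some constant $s\ge2$ and all large $k$. Lemma 5 gives circuits of size $k^{C}$ for $\operatorname{Clique}_{h(k),k}$, with $C$ constant. Fix any $h_0$. For large $k$ we have $h(k)\ge h_0$. Setting every matrix that involves a vertex above $h_0$ to the all-ones matrix gives a nonzero multiple of $\operatorname{Clique}_{h_0,k}$. ∎

## Appendix F: Proof of Theorem 5

*Proof.* Put $t_i=\mathbf x_i[1]$, and define

$$\chi(z)=\prod_i(z-t_i),\qquad \boldsymbol\psi(z)=\sum_i\mathbf x_i\prod_{j\ne i}(z-t_j).$$

The polynomials $\chi(z)$ and $\boldsymbol\psi(z)[c]$ are the coefficients of $\eta^0$ and $\eta^1$ in $\prod_i(z-t_i+\eta\,\mathbf x_i[c])$. For fixed $z,\eta,c$, this product is a CP layer of rank one. Interpolating over $(z,\eta)\in\{0,\dots,k\}^2$ gives a CP layer $\Psi$ of rank $(k+1)^2F$ that outputs all coefficients of $\chi$ and $\boldsymbol\psi$. Note that $\boldsymbol\psi(t_i)=\chi'(t_i)\,\mathbf x_i$.

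Now treat the coefficients of $\boldsymbol\psi$ as independent variables, and introduce variables $\tau_1,\dots,\tau_k$. Put

$$\delta_i=\prod_{j\ne i}(\tau_i-\tau_j),\qquad \delta=\prod_i\delta_i,\qquad \boldsymbol\xi_i=\boldsymbol\psi(\tau_i)\prod_{l\ne i}\delta_l .$$

Let $f_j$ be the homogeneous part of $f$ of degree $j$. It is invariant and has a circuit of size $O(LD^2)$. The polynomial

$$H(\boldsymbol\tau,\boldsymbol\psi)=\sum_{j=0}^D\delta^{D-j}f_j(\boldsymbol\xi_1,\dots,\boldsymbol\xi_k)$$

has a circuit of polynomial size. It is symmetric in $\boldsymbol\tau$, with degree at most $D'=Dk^2$ in those variables. Hence $H=G(\chi,\boldsymbol\psi)$ for a polynomial $G$ of degree at most $D'$ in the coefficients of $\chi=\prod_i(z-\tau_i)$. At $\boldsymbol\tau=\mathbf t$ and the actual value of $\boldsymbol\psi$, we have $\boldsymbol\xi_i=\delta\mathbf x_i$. Therefore $G(\Psi(\mathbf x))=\delta(\mathbf t)^Df(\mathbf x)$.

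To compute $G$, we use the method of [6]. Near $\chi_0=\prod_i(z-i)$, the root close to $i$ is a power series in the coefficients of $\chi-\chi_0$. Starting from $\tau_i=i$, the iteration

$$\tau_i\leftarrow\tau_i-\chi(\tau_i)/\chi_0'(i)$$

gains one order of this series at each step and divides only by a constant. Run $D'$ steps and substitute the results into $H$. The outcome agrees with $G$ up to order $D'$ in $\chi-\chi_0$. Keeping the homogeneous parts of degree at most $D'$ in these variables gives $G$ exactly and multiplies the size by $O(D'^2)$.

The same construction applied to $H=\delta^D$ gives $G_0$, with $G_0(\Psi(\mathbf x))=\delta(\mathbf t)^D$. This is nonzero exactly when the $t_i$ are distinct. ∎
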